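# Discrete potential mean field games: failure of ADMM and exact back substitution weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans, Lavigne and Pfeiffer solve discrete potential mean field games with a three-block ADMM, whose convergence they leave open, and with a convergent variant called ADM-G. We show that their ADMM can fail. We give two games with linear running costs: a ring road with six cells and density caps, and a three-state game with a price and a cap on the demand. Both carry a quadratic potential at time zero, which does not change the optimal distribution. If the horizon is large enough, then for every penalty parameter and almost every starting point, ADMM does not converge on these games. We then let the relaxation factors of ADM-G vary in $(0,1)$ and its two back substitution weights vary in $[0,2]$. Convergence holds on all qualified games if and only if both weights equal the relaxation factor of the third block. If a weight is wrong by $\Delta$, a horizon of order $1/\Delta$ suffices for a counterexample.

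## 1 Introduction

Mean field games (MFGs), due to Lasry and Lions [12] and to Huang, Malhamé and Caines [10], describe the equilibria of a continuum of small agents. Models in discrete time with finitely many states go back to Gomes, Mohr and Souza [6]. When the interactions derive from convex potentials, an equilibrium is obtained by solving a convex problem and its dual.

The alternating direction method of multipliers (ADMM) is a standard tool for this purpose. It was used for optimal transport in [2] and for MFGs in [3]; see also the survey [1]. These works split the unknowns into two blocks, a case in which convergence is classical.

**Framework.** We consider the model of Bonnans, Lavigne and Pfeiffer [4]. The agents interact through a congestion term and a price, and both the distribution and the demand may be subject to hard constraints. In [4, Section 6.3] the dual problem is split into three blocks: the value function, the coupling terms, and a slack variable. Every subproblem is then local in time, but the classical theory no longer applies. The authors use the resulting ADMM in their experiments and note that it comes with no guarantee. They also use the ADM-G method of He, Tao and Yuan [7], which adds a back substitution step and is known to converge. We ask how much of this step can be dispensed with.

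Three-block ADMM can fail on general problems. Chen, He, Ye and Yuan [5] found a linear system on which it diverges for every penalty. The closest work to ours is that of Xu and Wang [14], in which the third block is a nonnegative slack variable. For a fixed penalty, they construct a quadratic program with an orbit of period 66 and another with an attracting orbit of period 23. They also show that no small multiplier step works for their whole class. In these examples the constraint matrices or the Hessians are designed for the purpose. They do not settle the case of MFGs, where the operators are imposed by the Kolmogorov equation.

On the positive side, Li, Sun and Toh [13] prove convergence for small penalties when the second block is strongly convex. Here this requires potentials with Lipschitz gradients, which excludes hard constraints. Hong and Luo [9] obtain convergence under error bounds, with a small multiplier step that depends on the problem.

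**Contributions.** We construct one counterexample for each type of interaction in [4]. The first is a ring road with density caps, whose potential problem is a minimum cost flow problem. The second has three states and one toll per period. For all large horizons and all penalties, the primal iterates of ADMM fail to converge to the solution, from almost every starting point (Corollary 5.2).

The same games determine the admissible weights in the back substitution. Any error $\Delta>0$ on either weight destroys the convergence guarantee, whatever the relaxation factors in $(0,2)$, and a horizon of order $1/\Delta$ suffices (Theorem 5.1 and Corollary 5.3). This applies to the closed formulas given for ADM-G at the end of [4, Section 6.3], which differ from the algorithm covered by the convergence theorem of that article. For relaxation factors in $(0,1)$ and equal weights, a local convergence result shows that the order $1/\Delta$ cannot be lowered for our games (Proposition 5.4).

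The lack of symmetry of a Gauss–Seidel sweep is a known source of difficulty for ADMM [5, 11], and symmetry of a certain matrix is one of the sufficient conditions of He and Yuan [8]. We show that a long horizon turns this asymmetry into an unstable mode. This is not yet a counterexample. The iteration is only piecewise affine and need not be injective, so an orbit might leave the solution and later land on its stable subspace (compare the discussion in [14, Section 2]). We exclude this for almost all orbits by adding a quadratic potential at time zero, where the distribution is prescribed anyway. Without that term we prove only linear instability. We do not compute the required horizon explicitly, and we make no claim about the two particular test problems of [4].

**Organization of the article.** Section 2 recalls the model and defines the algorithms. Section 3 presents the two games. In Section 4 we study the linearized iteration for long horizons. Section 5 contains the main results.

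## 2 Discrete mean field games and numerical methods

### 2.1 Notation

**Data.** Let $\mathcal T=\{0,\dots,T-1\}$ and $\bar{\mathcal T}=\{0,\dots,T\}$. Let $S$ be a set with $n$ elements and $\mathcal P(S)$ the set of probability vectors on $S$. A game is given by $m_0\in\mathcal P(S)$, coefficients $\alpha(t,x,y)$, and proper, convex, l.s.c. functions $\ell(t,x,\cdot)$ and $F(t,\cdot)$ on $\mathbb R^S$ and $\phi(t,\cdot)$ on $\mathbb R$. The domain of $\ell(t,x,\cdot)$ lies in $\mathcal P(S)$. A star denotes a Fenchel transform or an adjoint, and $\chi_K$ is the indicator function of a set $K$.

**Operators.** For $w\colon\mathcal T\times S^2\to\mathbb R$ we set
$$
\mathbf Aw(t)=\sum_{x,y}\alpha(t,x,y)w(t,x,y),\qquad \mathbf Sw(t,x)=\sum_y w(t-1,y,x),\qquad \mathbf Sw(0,\cdot)=0 .
$$
We assume that $\alpha(t,\cdot,\cdot)\neq0$ for every $t$, or else that $\alpha=0$ and $\phi=0$. In the latter case the price is removed from the unknowns. We denote by $\bar m_0$ the function equal to $m_0$ at time $0$ and to zero afterwards.

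### 2.2 Potential problem and dual problem

Let $\tilde\ell$ be the perspective function of $\ell$. The potential problem is
$$
\min_{m,w}\ \sum_{t\in\mathcal T,\,x\in S}\tilde\ell\big(t,x,m(t,x),w(t,x,\cdot)\big)+\sum_{t\in\mathcal T}\phi(t,\mathbf Aw(t))+\sum_{t\in\bar{\mathcal T}}F(t,m(t,\cdot))
\quad\text{s.t. } m-\mathbf Sw=\bar m_0. \tag{P}
$$
Here $m$ is the distribution of the agents and $w$ their flow. The dual unknowns are the value function $u$, the congestion $\gamma$, the price $P$, and slack variables $a(t,x)$ and $b(t,x,y)$. We write
$$
q=(\gamma,P),\quad z=(a,b),\quad \lambda=(m,w),\quad A_1u=(u,-\mathbf S^\star u),\quad A_2q=(-\gamma,-\mathbf A^\star P).
$$
Let $\mathcal H(q)=\sum_tF^\star(t,\gamma(t,\cdot))+\sum_t\phi^\star(t,P(t))$ and
$$
Q=\big\{(a,b)\ \big|\ a(t,x)+\ell^\star(t,x,b(t,x,\cdot))\le0\ \text{ for } t<T,\ \ a(T,\cdot)=0\big\}.
$$
Written as a minimization, the dual problem is
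$$
\min_{u,q,z}\ -\langle\bar m_0,u\rangle+\mathcal H(q)+\chi_Q(z)\quad\text{s.t. } A_1u+A_2q-z=0. \tag{D}
$$

We call a game *qualified* if it satisfies [4, Assumption 4.1]. This is the case if some admissible policy gives an everywhere positive $m$, with $m(t,\cdot)$ and $\mathbf Aw(t)$ interior to the domains of $F(t,\cdot)$ and $\phi(t,\cdot)$. For a qualified game, (P) and (D) have solutions and there is no duality gap [4, Sections 3 and 4]. The multipliers of (D) are then the solutions of (P).

### 2.3 ADMM and its corrections

Let $r>0$. The augmented Lagrangian is the cost of (D) plus
$$
\langle\lambda,A_1u+A_2q-z\rangle+\frac r2|A_1u+A_2q-z|^2 .
$$
Starting from $v=(q,z,\lambda)$, an ADMM step minimizes it successively in $u$, $q$ and $z$, and then updates the multiplier. We denote the result by $\tilde u$ and $\tilde v=(\tilde q,\tilde z,\tilde\lambda)$, and we set $d=\tilde v-v$, with components $d_q,d_z,d_\lambda,d_\gamma$, and so on. The step depends continuously on $v$ and is characterized by
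$$
\begin{aligned}
&A_1^\star(\tilde\lambda-rA_2d_q+rd_z)=\bar m_0, &\qquad& -A_2^\star(\tilde\lambda+rd_z)\in\partial\mathcal H(\tilde q),\\
&\tilde\lambda\in N_Q(\tilde z), && d_\lambda=r(A_1\tilde u+A_2\tilde q-\tilde z).
\end{aligned} \tag{2.1}
$$

Throughout the article, the relaxation factors $\xi=(\xi_1,\xi_2,\xi_3)$ belong to $(0,2)^3$ and the weights $\kappa=(\kappa_\gamma,\kappa_P)$ belong to $[0,2]^2$.

> **Algorithm 1.** Given $v^k=v$, perform the ADMM step (2.1) and define $v^{k+1}=v^+$ by
> $$
> \begin{aligned}
> \gamma^+&=\gamma+\xi_1d_\gamma-\kappa_\gamma d_a, &\qquad z^+&=z+\xi_2d_z,\\
> P^+&=P+\xi_1d_P-\kappa_P(\mathbf A\mathbf A^\star)^{-1}\mathbf Ad_b, & \lambda^+&=\lambda+\xi_3d_\lambda .
> \end{aligned}
> $$

With $Bz=(a,(\mathbf A\mathbf A^\star)^{-1}\mathbf Ab)$, the left column reads $q^+=q+\xi_1d_q-\kappa Bd_z$. The fixed points are the points where $d=0$, that is, the primal-dual solutions. Three members of this family appear in [4], with a parameter $\bar\xi\in(0,1)$.

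| Method in [4] | $\xi$ | $\kappa$ |
|---|---|---|
| ADMM (Algorithm 2) | $(1,1,1)$ | $(0,0)$ |
| ADM-G (Algorithm 3) | $(\bar\xi,\bar\xi,\bar\xi)$ | $(\bar\xi,\bar\xi)$ |
| Closed formulas in the last remark of Section 6.3 | $(1,1,1)$ | $(\bar\xi,\bar\xi)$ |

The next proposition follows from the contraction argument of [7, 8]. We include the proof because we use it again in Section 5.

**Proposition 2.1.** *Let $\xi\in(0,1)^3$ and $\kappa_\gamma=\kappa_P=\xi_2$. For every qualified game, every $r>0$ and every $v^0$, Algorithm 1 converges to a fixed point.*

*Proof.* Let $v^*$ be a fixed point. Set
$$
(y_1,y_2,y_3)=\big(A_2(q-q^*+B(z-z^*)),\ z-z^*,\ (\lambda-\lambda^*)/r\big),\qquad (p_1,p_2,p_3)=(A_2d_q,\ d_z,\ d_\lambda/r).
$$
Then $y_i^+=y_i+\xi_ip_i$. We compare the first three relations of (2.1) at $v$ and at $v^*$, use monotonicity, add, and eliminate $A_1\tilde u$ with the fourth relation. This gives
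$$
\langle A_2(\tilde q-q^*)-(\tilde z-z^*),p_1\rangle+\langle\tilde z-z^*,p_2\rangle+\langle(\tilde\lambda-\lambda^*)/r,p_3\rangle\le\langle p_3,p_1-p_2\rangle .
$$
Since $-A_2B$ is the orthogonal projector on the range of $A_2$, this reads
$$
2\sum_i\langle y_i,p_i\rangle\le-\sum_i|p_i|^2-|p_1-p_2-p_3|^2 .
$$
The function $V=\sum_i|y_i|^2/\xi_i$ is a positive definite quadratic form in $v-v^*$, and
$$
V^+\le V-\sum_i(1-\xi_i)|p_i|^2. \tag{2.2}
$$
Hence $(v^k)$ is bounded and $d^k\to0$, so every cluster point is a fixed point. We conclude by taking a cluster point as $v^*$ in (2.2). ∎

## 3 Two games with hard constraints

### 3.1 The games

In both games, an agent at $x$ at time $t$ can move to a set $S_{t,x}$ of states. Staying costs $1$ and moving costs nothing:
$$
\ell(t,x,\rho)=\rho(x)+\chi_{\mathcal P(S_{t,x})}(\rho).
$$
We call $(t,x,y)$ an *arc* if $y\in S_{t,x}$, and a *moving arc* if in addition $y\ne x$. The set $Q$ is the polyhedron defined by $a(T,\cdot)=0$ and by one inequality $a(t,x)+b(t,x,y)\le\mathbf 1_{x=y}$ per arc. A pair $(m,w)$ belongs to $N_Q(z)$ if and only if $w$ is nonnegative and supported on the tight arcs, and $m(t,x)=\sum_yw(t,x,y)$ for $t<T$.

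The letter $i$ always ranges over $\mathbb Z_3=\mathbb Z/3\mathbb Z$. Given $c_0,c_1\ge0$, we take
$$
F(0,m)=\tfrac12\big(c_0\,m(0)^2+c_1\,m(1)^2\big).
$$
This term is constant on the feasible set of (P).

**Example 1 (ring road).** There are three wide cells $i$ and three narrow cells $i'$. The permitted moves are $i\to i$, $i\to i'$ and $i'\to i+1$. We take $m_0(i)=1/4$ and $m_0(i')=1/12$. For $t\ge1$, $F(t,\cdot)$ is the indicator function of the constraints $m(i')\le1/12$. There is no price.

**Example 2 (toll).** Here $S=\mathbb Z_3$ and $m_0$ is uniform. Staying is always permitted. At time $t$ there is a single moving arc, from $i$ to $i+1$, where $i\equiv t \pmod 3$. We take $\alpha=1$ on this arc and $\alpha=0$ elsewhere, $\phi(t,\cdot)=\chi_{(-\infty,1/12]}$, and $F(t,\cdot)=0$ for $t\ge1$.

The *capped coordinates* of $q$ are the $\gamma(t,i')$ with $t\geq1$ in Example 1, and the $P(t)$ in Example 2.

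**Lemma 3.1.** *Both games are qualified, and (P) has a unique solution $\lambda^*=(m^*,w^*)$. The flow $w^*$ is positive on every arc. There is a fixed point $v^*$ whose capped coordinates are all positive.*

*Proof.* The policy that uses each optional move with probability $1/24$ gives a positive distribution and satisfies the caps strictly. Thus the games are qualified.

Let $w^*=1/12$ on every moving arc. The Kolmogorov equation gives $w^*(t,i,i)=1/6$ in Example 1 and $w^*(t,i,i)\ge1/4$ in Example 2. Suppose first that $c_0=c_1=0$, and let $u^*(t,i)=T-t$. In Example 1, set
$$
u^*(0,i')=T-1,\qquad u^*(t,i')=T-t+1\ \ (t\ge1),\qquad \gamma^*(t,i')=2\ \ (1\le t<T),\qquad\gamma^*(T,i')=1 .
$$
In Example 2, set $P^*=1$. Let the other coordinates of $q^*$ vanish and let $z^*=A_1u^*+A_2q^*$. All arcs are tight, and (2.1) holds with $d=0$. For general $c_0,c_1$, add $c_jm_0(j)$ to both $u^*(0,j)$ and $\gamma^*(0,j)$, for $j=0,1$.

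Since the multipliers of the caps are positive, every solution of (P) saturates the caps. This determines the solution. ∎

### 3.2 Structure of the iteration

If $\kappa_\gamma=0$, we set $J=\{0,1\}$. If $\kappa_\gamma>0$, we assume from now on that $c_1=0$ and we set $J=\{0\}$. For $j\in J$, let
$$
g_j=\gamma(0,j)-\gamma^*(0,j),\qquad s_j=d_\gamma(0,j),\qquad\beta_j=\frac1{1+rc_j}\in(0,1].
$$
Let $e$ be the vector of all coordinates of $(q-q^*,z-z^*,(\lambda-\lambda^*)/r)$ other than the $g_j$.

**Lemma 3.2.** *For $j\in J$,*
$$
s_j=-\beta_jg_j,\qquad g_j^+=g_j+\xi_1s_j-\kappa_\gamma d_a(0,j). \tag{3.1}
$$
*The space of the variable $v$ is covered by finitely many sets $I$, called pieces, on each of which*
$$
e^+=\Phi_Ie+\sum_{j\in J}s_jh_{I,j}+\mathrm{const},\qquad d_a(0,j)=f_{I,j}e-\theta_{I,j}s_j+\mathrm{const}. \tag{3.2}
$$
*The matrices $\Phi_I$, the columns $h_{I,j}$, the rows $f_{I,j}$ and the numbers $\theta_{I,j}\ge0$ belong to a finite list that does not depend on $r,c_0,c_1$. They are rational if $\xi$ and $\kappa$ are. On a bounded neighborhood $\mathcal O$ of $v^*$, a single formula (3.2) holds, with zero constants.*

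*Proof.* The minimization in $u$ gives $\tilde u=\gamma+a+(m_0-m)/r$ at time $0$. Therefore
$$
\tilde\gamma(0,\cdot)=\operatorname{prox}_{F^\star(0,\cdot)/r}\big(\gamma(0,\cdot)+m_0/r\big),
$$
which yields (3.1). The remainder of the step involves $g_j$ only through
$$
(\tilde u-\tilde\gamma)(0,j)=a(0,j)+\big(m_0(j)-m(0,j)\big)/r-s_j .
$$

Each of the other coordinates of $\tilde q$ is zero, unless it is capped. A capped coordinate is the positive part of an affine function of $e$. Finally,
$$
\tilde z=\operatorname{proj}_Q(\lambda/r+A_1\tilde u+A_2\tilde q).
$$
This projection decouples with respect to $(t,x)$, and at each point it coincides with the orthogonal projection on the affine hull of a face of $Q$.

A piece is specified by this face and by the signs inside the positive parts. Once $\lambda$ is divided by $r$, the parameters $r,c_0,c_1$ enter (3.2) only through the constants. All the operators and faces involved are rational. The number $\theta_{I,j}$ is a diagonal entry of an orthogonal projector, hence nonnegative.

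Near $v^*$, Lemma 3.1 and continuity show that the capped coordinates of $\tilde q$ are positive and that $\tilde w>0$ on all arcs. All arcs are then tight, which proves the last claim. ∎

We omit the index $I$ for the formula valid on $\mathcal O$.

**Lemma 3.3.** *There is $\delta>0$, independent of $v^0$, such that if $\limsup_k|\lambda^k-\lambda^*|<\delta$, then $v^k\in\mathcal O$ for all large $k$.*

*Proof.* Let $\eta$ be this upper limit. All estimates below concern upper limits as $k\to\infty$. Since $d_\lambda=(\lambda^+-\lambda)/\xi_3$, both $d_\lambda$ and $\tilde\lambda-\lambda^*$ are $O(\eta)$. If $\eta$ is small, then eventually $\tilde w>0$ on all arcs, and all arcs are tight. The last relation of (2.1) gives $\tilde u(T,\cdot)-\tilde\gamma(T,\cdot)=O(\eta)$ and, on every arc,
$$
\tilde u(t,x)-\tilde\gamma(t,x)-\alpha(t,x,y)\tilde P(t)-\tilde u(t+1,y)=\mathbf 1_{x=y}+O(\eta).
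$$

We have $\tilde\gamma(t,i)=0$ for $t\ge1$. Backward induction along the arcs $(t,i,i)$ shows that the error on $\tilde u(t,i)$ is $O(\eta)$ for $t\ge1$. The remaining relations give the same bound for $\tilde u(t,i')$, for the capped coordinates, and for $(\tilde u-\tilde\gamma)(0,\cdot)$. Hence $\tilde z-z^*=O(\eta)$.

As $|1-\xi_2|<1$, it follows that $z-z^*$ and $d_z$ are $O(\eta)$. Each coordinate $g$ of $q-q^*$ then satisfies $g^+=\tau g+O(\eta)$, with $\tau=1-\xi_1$ or $\tau=1-\xi_1\beta_j$. Since $|\tau|<1$, we obtain $v-v^*=O(\eta)$. ∎

## 4 Instability for long horizons

We fix $j\in J$. The purpose of this section is to find a pole outside the unit disc of the rational function
$$
G_j(\mu)=f_j(\mu-\Phi)^{-1}h_j-\theta_j .
$$

### 4.1 Linearized system

In this section, $(u,q,z,\lambda)$ denotes the deviation of $(\tilde u,\tilde q,\tilde z,\tilde\lambda/r)$ from its value at $v^*$, and $d_\lambda$ is also divided by $r$. At the points $(0,x)$ with $x\in J$, we let $u$ stand for the deviation of $\tilde u-\tilde\gamma$ and we set $\gamma=0$, while keeping $d_\gamma(0,x)=s_x$. On $\mathcal O$, the relations (2.1) become
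$$
\begin{cases}
\text{(i)} & m-\mathbf Sw=-d_\gamma-d_a+\mathbf S(\mathbf A^\star d_P+d_b),\\
\text{(ii)} & A_2^\star(\lambda+d_z)=0\text{ at the capped coordinates, }\ q=0\text{ at the others},\\
\text{(iii)} & w=0\text{ off the arcs},\quad m(t,x)=\sum_yw(t,x,y)\text{ for }t<T,\\
\text{(iv)} & a(t,x)+b(t,x,y)=0\text{ on the arcs},\quad a(T,\cdot)=0,\\
\text{(v)} & d_\lambda=A_1u+A_2q-z.
\end{cases} \tag{4.1}
$$
These are the optimality conditions of three strictly convex quadratic problems on subspaces, followed by the multiplier update. They therefore determine the linearized step from $e$ and the $s_x$. By (iv) and (v), on every arc,
$$
u(t,x)-\gamma(t,x)-\alpha(t,x,y)P(t)-u(t+1,y)=d_m(t,x)+d_w(t,x,y). \tag{4.2}
$$

We now allow complex values. Let $s_j=s$, let the other $s_x$ (if any) vanish, and write $\mu=1+\varepsilon$. The equation $(\mu-\Phi)e=sh_j$ means that $e^+=\mu e$. For small $\varepsilon$, it is equivalent to (4.1) together with
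$$
d_z=\frac{\varepsilon z}{\xi_2+\varepsilon},\qquad d_\lambda=\frac{\varepsilon\lambda}{\xi_3+\varepsilon},\qquad d_q=\frac{\varepsilon q+\kappa Bd_z}{\xi_1+\varepsilon}, \tag{4.3}
$$
except that $d_\gamma(0,x)=s_x$ for $x\in J$. This is a square linear system in $(u,q,z,\lambda)$. When it is uniquely solvable,
$$
G_j(1+\varepsilon)\,s=\frac{\varepsilon\,a(0,j)}{\xi_2+\varepsilon}. \tag{4.4}
$$

We solve it by shooting. Define vectors of $\mathbb C^3$ by
$$
U_i(t)=u(t,i),\qquad W_i(t)=w(t,i,i).
$$
The *auxiliary system* is obtained from (4.1) and (4.3) by replacing the three equations $a(T,i)=0$ with $U(0)=U^0$.

### 4.2 Limit system

Let
$$
\nu=\frac{n+1}{\xi_2}+\frac{\kappa_\gamma}{\xi_1\xi_2},\qquad\nu'=\frac{\kappa_P}{\xi_1\xi_2}.
$$
We define a number $\omega$ and a $3\times3$ matrix $M$ by
$$
\begin{array}{lll}
\text{Example 1:}&\omega=\dfrac{\kappa_\gamma-\xi_2}{\xi_1\xi_2},&(MU)_i=2\nu U_i+\omega(U_{i+1}-U_i),\\[3mm]
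\text{Example 2:}&\omega=\dfrac{\kappa_P-\xi_2}{\xi_1\xi_2},&(MU)_i=\Big(\nu+\dfrac{\nu'}3\Big)U_i+\dfrac\omega3(U_{i-1}-U_i).
\end{array}
$$
The error on the relevant weight is $\Delta=\xi_1\xi_2|\omega|$. Thus $\Delta=|\kappa_\gamma-\xi_2|$ in Example 1 and $\Delta=|\kappa_P-\xi_2|$ in Example 2.

The matrix $M$ is circulant. Its eigenvalues are $M_0>0$, $M_1$ and $M_2=\overline{M_1}$, where $|\operatorname{Im}M_1|$ equals $\sqrt3|\omega|/2$ in Example 1 and $\sqrt3|\omega|/6$ in Example 2. They coincide when $\omega=0$, so they never vanish. Since $\kappa$ ranges over a compact set, their moduli lie between two positive constants depending only on $\xi$. Let $R$ be a circulant matrix with $R^2=2M/\xi_3$, let $R_0,R_1,R_2$ be its corresponding eigenvalues, and let $\mathbf 1_j$ be the $j$-th basis vector of $\mathbb C^3$.

**Lemma 4.1.** *Let $\varepsilon=\sigma/T$ with $|\sigma|\le\bar\sigma$. For $T$ large enough, the auxiliary system has a unique solution for every $(U^0,s)$. With $N_0=|U^0|+|s|$, it satisfies*
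$$
a(0,j)=U_j^0+O(N_0/T),\qquad (a(T,i))_i=\cosh(\sigma R)U^0+\frac{2s}{\xi_3}R^{-1}\sinh(\sigma R)\mathbf 1_j+O(N_0/T).
$$
*The constants and the threshold on $T$ depend only on $\xi$ and $\bar\sigma$.*

*Proof.* Consider any solution, and let $N$ be the largest modulus among $s$ and the coordinates of $(u,q,z,\lambda)$.

*Step 1: terms of order zero.* By (4.3), every coordinate of $d$ other than $d_\gamma(0,j)$ is $O(|\varepsilon|N)$. By (4.1,i–iii), the flow $w$ is $O(|\varepsilon|N)$ on every moving arc. Consequently, up to errors $O(|\varepsilon|N)$,
$$
m(t,i)=W_i(t),\qquad W(0)=-s\mathbf 1_j,\qquad W(t)=W(t-1).
$$
Relation (4.2) on the arcs $(t,i,i)$ then gives
$$
U(t+1)-U(t)=-\frac{2\varepsilon}{\xi_3}W(t)+O(|\varepsilon|^2N). \tag{4.5}
$$
On the moving arcs it gives, up to errors $O(|\varepsilon|N)$,
$$
\begin{array}{ll}
\text{Example 1:}& u(t,i')=U_i(t),\quad\gamma(t,i')=U_i(t)-U_{i+1}(t)\qquad(1\le t<T),\\
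& u(0,i')=U_{i+1}(0),\quad u(T,i')=\gamma(T,i')=U_i(T),\\[1mm]
\text{Example 2:}& P(t)=U_i(t)-U_{i+1}(t)\qquad(i\equiv t),
\end{array} \tag{4.6}
$$
where we also used $a(T,i')=0$. The remaining unknowns $m(T,\cdot)$ and $z$ are given by (4.1,i) and (4.1,v). For large $T$ we deduce
$$
N=O\big(|s|+\max_t|U(t)|+\max_t|W(t)|\big). \tag{4.7}
$$

*Step 2: terms of order one.* In this step, $\simeq$ denotes equality up to $O(|\varepsilon|^2N)$. By (4.3) and (4.1,v),
$$
d_a\simeq\frac\varepsilon{\xi_2}(u-\gamma),\qquad d_b(t,x,y)\simeq-\frac\varepsilon{\xi_2}\big(\alpha(t,x,y)P(t)+u(t+1,y)\big),
$$
and, at times $t\geq1$,
$$
d_\gamma\simeq\frac\varepsilon{\xi_1}\gamma+\frac{\varepsilon\kappa_\gamma}{\xi_1\xi_2}(u-\gamma).
$$
Let $2\le t\le T-2$. We write $U$ for $U(t)$. By (4.5), a shift of the time by one unit in $\varepsilon U$ is negligible.

In Example 1, equation (4.1,i) becomes, at positive times,
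$$
m-\mathbf Sw\simeq-\varepsilon\big(\nu u-(\omega+1/\xi_2)\gamma\big),
$$
and (4.1,ii) says that $m=-d_a$ in the narrow cells. With (4.6), we find the flows that enter and leave the cell $i$:
$$
\begin{aligned}
w(t-1,(i-1)',i)&=m(t-1,(i-1)')\simeq-\varepsilon U_i/\xi_2,\\
w(t,i,i')&=m(t+1,i')-(m-\mathbf Sw)(t+1,i')\simeq\varepsilon\big(\nu U_i-U_i/\xi_2+\omega(U_{i+1}-U_i)\big).
\end{aligned}
$$
Since $(m-\mathbf Sw)(t,i)\simeq-\varepsilon\nu U_i$, we obtain
$$
W_i(t)-W_i(t-1)\simeq-\varepsilon\big(2\nu U_i+\omega(U_{i+1}-U_i)\big).
$$

In Example 2, if $i\not\equiv t$, no moving arc meets $(t,i)$, and $W_i(t)-W_i(t-1)\simeq-\varepsilon\nu U_i$. Let $i\equiv t$. By (4.1,ii), $w=-d_b$ on the moving arcs. Hence
$$
w(t,i,i+1)\simeq\frac{\varepsilon U_i}{\xi_2},\qquad w(t-1,i-1,i)\simeq\frac{\varepsilon U_{i-1}}{\xi_2},\qquad d_P(t-1)\simeq-\varepsilon\big(\nu'U_i+\omega(U_{i-1}-U_i)\big),
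$$
the last relation coming from (4.3). Equation (4.1,i) reads
$$
(m-\mathbf Sw)(t,i)\simeq-\varepsilon\nu U_i+d_P(t-1)-\varepsilon(U_{i-1}-U_i)/\xi_2 .
$$
Therefore
$$
W_i(t)-W_i(t-1)\simeq-\varepsilon\big((\nu+\nu')U_i+\omega(U_{i-1}-U_i)\big).
$$

In both examples, $W(t)-W(t-1)\simeq-\varepsilon M^{(t)}U(t)$, where $M^{(t)}$ is $3$-periodic in $t$ with mean $M$.

*Step 3: averaging.* Let $Y=(U,W)$. We have shown that
$$
Y(t+1)=(\mathrm{id}+\varepsilon K_t)Y(t)+O(|\varepsilon|^2N),
$$
except for a bounded number of times, at which the error is $O(|\varepsilon|N)$. The matrices $K_t$ are $3$-periodic, with mean
$$
K=-\begin{pmatrix}0&(2/\xi_3)\,\mathrm{id}\\ M&0\end{pmatrix}.
$$
The product of three consecutive factors $\mathrm{id}+\varepsilon K_t$ is $\exp(3\varepsilon K)+O(|\varepsilon|^2)$. Since $|\varepsilon|T\le\bar\sigma$, the discrete Gronwall lemma gives, uniformly in $t$,
$$
Y(t)=\exp(\varepsilon tK)\,(U^0,-s\mathbf 1_j)+O(N/T).
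$$
By (4.7), $N=O(N_0)+O(N/T)$, so $N=O(N_0)$ for large $T$. In particular the homogeneous auxiliary system has only the zero solution. Being square, the system is uniquely solvable.

Finally, (4.1,v) gives $a(t,i)=U_i(t)+O(N/T)$. The stated formulas follow by computing $\exp(\sigma K)$. ∎

**Proposition 4.2.** *There is $C>0$, depending only on $\xi$, with the following property. If $\Delta>0$ and $T\ge C/\Delta$, there is a closed disc $\mathbb D\subset\{\operatorname{Re}\mu>1\}$ such that $G_j$ has a pole in the interior of $\mathbb D$ and $|G_j|\le\xi_1/3$ on its boundary.*

*Proof.* All constants depend only on $\xi$.

*Step 1: the limit function.* The diagonal entries of a circulant matrix equal the mean of its eigenvalues. Thus
$$
H(\sigma):=-\frac2{\xi_3}\mathbf 1_j^\top R^{-1}\tanh(\sigma R)\mathbf 1_j=-\frac2{3\xi_3}\sum_{l=0}^2\frac{\tanh(\sigma R_l)}{R_l}.
$$
The zeros of $\cosh(\sigma R_l)$ are given by
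$$
\sigma^2=-\frac{\pi^2\xi_3\,p^2}{8M_l},\qquad p=1,3,5,\dots
$$
For $l=p=1$, the right-hand side has an imaginary part of exact order $\Delta$. Hence one of the two roots, denoted $\sigma_0$, has a real part bounded below by a positive multiple of $\Delta$.

For $l\ne1$ and every $p$, we have $|M_l-p^2M_1|\ge|\operatorname{Im}M_1|$. So $\sigma_0$ is a zero of only one of the three functions $\cosh(\sigma R_l)$, and its distance to all their other zeros is also bounded below by a positive multiple of $\Delta$.

Let $\Gamma$ be the circle centered at $\sigma_0$ whose radius is a small fixed multiple of $\Delta$. It lies in $\{\operatorname{Re}\sigma>0\}$ and encloses no other zero. Since $R$ is normal, $\|\cosh(\sigma R)^{-1}\|=O(1/\Delta)$ on $\Gamma$. Moreover,
$$
\frac1{2\pi\mathrm i}\oint_\Gamma H=-\frac2{3\xi_3R_1^2}=-\frac1{3M_1}.
$$

*Step 2: finite horizon.* Let $s=1$ and $\sigma\in\Gamma$. By Lemma 4.1, the conditions $a(T,i)=0$ form a linear system in $U^0$ with matrix $\cosh(\sigma R)+O(1/T)$. If $T\Delta$ is large, this matrix is invertible, and its inverse is $\cosh(\sigma R)^{-1}+O(1/(T\Delta^2))$.

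The system (4.1), (4.3) is then uniquely solvable. The value $H_T(\sigma)$ of $a(0,j)$ is a rational function of $\sigma$, and on $\Gamma$,
$$
H_T=H+O\big(1/(T\Delta^2)\big),\qquad H_T=O(1/\Delta).
$$
The length of $\Gamma$ is $O(\Delta)$, so
$$
\frac1{2\pi\mathrm i}\oint_\Gamma H_T=-\frac1{3M_1}+O\Big(\frac1{T\Delta}\Big)\neq0
$$
when $T\Delta$ is large. Therefore $H_T$ has a pole inside $\Gamma$.

Let $\mathbb D$ be the disc bounded by $1+\Gamma/T$. By (4.4), $G_j$ has a pole in its interior, and $G_j=O(1/(T\Delta))$ on its boundary. ∎

**Remark 4.3.** The limit system describes three vibrating strings, one for each state $i$, with the time of the game as space variable. Each cap transmits the motion of one string to another in one direction only, with strength proportional to $\omega$. The three caps form a cycle, which makes $M_1$ non-real. The exact back substitution removes this coupling.

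## 5 Nonconvergence

### 5.1 Main results

We say that Algorithm 1 *fails* on one of our games if there are $\delta>0$ and $j\in J$ such that, for every choice of the other coordinates of $v^0$ and for all but countably many values of $\gamma^0(0,j)$,
$$
\limsup_{k\to\infty}\ \big|(m^k,w^k)-(m^*,w^*)\big|\ge\delta .
$$
The inequality then holds for almost every $v^0$, and this remains true if $z^0$ is required to lie in $Q$, as in [4]. For these starting points $(v^k)$ has no limit, since a limit would be a fixed point.

**Theorem 5.1.** *Let $\xi\in(0,2)^3$ and $\kappa\in[0,2]^2$. Consider Example 1 with $\Delta=|\kappa_\gamma-\xi_2|$, or Example 2 with $\Delta=|\kappa_P-\xi_2|$. Assume that $\Delta>0$ and $T\ge C/\Delta$, where $C=C(\xi)$ is given by Proposition 4.2. Then there is a countable set $\mathcal E$, independent of $r,c_0,c_1$, such that Algorithm 1 fails in each of the following cases:*

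1. *$\kappa_\gamma=0$, and $rc_j\in(0,\infty)\setminus\mathcal E$ for at least one $j\in\{0,1\}$;*
2. *$\kappa_\gamma>0$, $c_1=0$, and $rc_0\in(0,\infty)\setminus\mathcal E$.*

*In case 1, if $\xi$ and $\kappa$ are rational, $\mathcal E$ consists of algebraic numbers.*

*Proof.* *Step 1: reduction.* In each case we construct a linear map $\Lambda$ of $(e,g)$ such that $\Lambda(e^+,g^+)=L\Lambda(e,g)$ on $\mathcal O$, where all eigenvalues of the operator $L$ have modulus greater than $1$. As $\mathcal O$ is bounded, an orbit that stays in $\mathcal O$ from the index $k$ on satisfies
$$
\Lambda(e^k,g^k)=0. \tag{5.1}
$$

We call *itinerary* a finite sequence of pieces $I_0,\dots,I_{k-1}$. There are countably many itineraries. For the orbits that follow a given one, the left-hand side of (5.1) is an affine function of $v^0$. Suppose that its derivative with respect to $g_j^0$ is nonzero for every itinerary. Once the other coordinates of $v^0$ are fixed, each itinerary then allows at most one value of $g_j^0$ in (5.1). For all other values the orbit is outside $\mathcal O$ infinitely often, and Lemma 3.3 shows that the algorithm fails.

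*Step 2: the case $\kappa_\gamma=0$.* By (3.1), $g_j^+=\tau_jg_j$ everywhere, with $\tau_j=1-\xi_1\beta_j\in(-1,1)$. Let $\Pi$ be the spectral projector of $\Phi$ for its eigenvalues of modulus greater than $1$, and let $L$ be the restriction of $\Phi$ to the range of $\Pi$. By Proposition 4.2, $\Pi h_j\ne0$ for $j=0,1$. Set
$$
\Lambda(e,g)=\Pi e-\sum_{j\in J}\beta_jg_j(L-\tau_j)^{-1}\Pi h_j .
$$
On $\mathcal O$ we have $e^+=\Phi e-\sum_j\beta_jg_jh_j$. The identity $\mathrm{id}+\tau(L-\tau)^{-1}=L(L-\tau)^{-1}$ then gives $\Lambda(e^+,g^+)=L\Lambda(e,g)$.

Along an itinerary of length $k$, the derivative of $\Lambda(e^k,g^k)$ with respect to $g_j^0$ has the form
$$
p(\beta_j)-\beta_j\tau_j^k(L-\tau_j)^{-1}\Pi h_j. \tag{5.2}
$$
By Lemma 3.2, $p$ is a vector polynomial whose coefficients do not depend on $r,c_0,c_1$.

We regard (5.2) as a rational function of a complex variable $\beta_j$. The function $\tau\mapsto(L-\tau)^{-1}\Pi h_j$ is nonzero and vanishes at infinity. It thus has a pole, which is an eigenvalue of $L$. At this pole $|\tau_j|>1$, so $\beta_j\tau_j^k\ne0$. Hence (5.2) has a pole as well, and it has only finitely many zeros.

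Let $\mathcal E$ be the set of numbers $1/\beta-1$, where $\beta\in(0,1)$ is such a zero for some $j$ and some itinerary. Step 1 applies whenever $rc_j\in(0,\infty)\setminus\mathcal E$. If $\xi$ and $\kappa$ are rational, then (5.2) has algebraic coefficients, so its zeros are algebraic.

*Step 3: the case $\kappa_\gamma>0$.* We omit the index $j=0$. By Lemma 3.2, the linear part of the iteration on the piece $I$ is
$$
\Psi_I(\beta)=\begin{pmatrix}\Phi_I&-\beta h_I\\-\kappa_\gamma f_I&1-\beta(\xi_1+\kappa_\gamma\theta_I)\end{pmatrix}.
$$
Define the rational functions
$$
\hat\beta(\mu)=\frac{\mu-1}{\kappa_\gamma G(\mu)-\xi_1},\qquad\Lambda_\mu=\big(-\kappa_\gamma f(\mu-\Phi)^{-1},\ 1\big).
$$
Direct multiplication shows that $\Lambda_\mu\Psi(\hat\beta(\mu))=\mu\Lambda_\mu$.

We claim that every $\beta\in(0,1]$ equals $\hat\beta(\mu)$ for some $\mu\in\mathbb D$. On $\mathbb D$ we have $|\mu-1+\beta\xi_1|\ge\beta\xi_1$. By Proposition 4.2, the function
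$$
\mu\mapsto1-\frac{\beta\kappa_\gamma G(\mu)}{\mu-1+\beta\xi_1}
$$
has a pole inside $\mathbb D$ and is within $2/3$ of $1$ on the boundary. By the argument principle it has a zero in $\mathbb D$, and the claim follows.

For an itinerary of length $k$, consider the rational function
$$
\psi(\mu)=\Lambda_\mu\,\Psi_{I_{k-1}}(\hat\beta(\mu))\cdots\Psi_{I_0}(\hat\beta(\mu))\begin{pmatrix}0\\1\end{pmatrix}.
$$
As $\mu\to\infty$, we have $G(\mu)\to-\theta$, $\hat\beta(\mu)\to\infty$ and $\Lambda_\mu\to(0,1)$. Consequently,
$$
\frac{\psi(\mu)}{(-\hat\beta(\mu))^k}\ \longrightarrow\ \prod_{l=0}^{k-1}(\xi_1+\kappa_\gamma\theta_{I_l})>0 .
$$
Thus $\psi$ has finitely many zeros.

Let $Z$ be the countable set formed by these zeros, for all itineraries, and by the eigenvalues of $\Phi$. Let $\mathcal E$ be the set of numbers $1/\beta-1$ with $\beta\in\hat\beta(Z)\cap(0,1)$. If $rc_0\in(0,\infty)\setminus\mathcal E$, then $\beta_0=\hat\beta(\mu)$ for some $\mu\in\mathbb D\setminus Z$. Step 1 applies with $\Lambda=\Lambda_\mu$ and $L=\mu$, the derivatives being the nonzero numbers $\psi(\mu)$. ∎

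**Corollary 5.2.** *Let $c_0=1$ and let $c_1>0$ be transcendental. There is $T_0$ such that, for every $T\ge T_0$ and every $r>0$, ADMM fails on Example 1 and on Example 2.*

*Proof.* Here $\xi=(1,1,1)$, $\kappa=(0,0)$ and $\Delta=1$. The numbers $r$ and $rc_1$ cannot both be algebraic, so case 1 of Theorem 5.1 applies. ∎

The same conclusion holds for $\kappa=(0,0)$ and any $\xi\in(0,2)^3$, with $T_0$ depending on $\xi$. It suffices to choose $c_1$ outside the countable set of ratios of two elements of $\mathcal E$, over all horizons. In particular, neither a fixed smaller multiplier step nor a fixed damping repairs ADMM.

**Corollary 5.3.** *Let $\xi\in(0,1)^3$, $\kappa\in[0,2]^2$ and $r>0$. Algorithm 1 converges for every qualified game and every starting point if and only if*
$$
\kappa_\gamma=\kappa_P=\xi_2 .
$$
*The condition is necessary for every $\xi\in(0,2)^3$.*

*Proof.* Sufficiency is Proposition 2.1. If $\kappa_\gamma\ne\xi_2$ we use Example 1, and if $\kappa_P\ne\xi_2$ we use Example 2. We take $T\ge C/\Delta$, $c_1=0$, and $c_0>0$ such that $rc_0\notin\mathcal E$, and we apply Theorem 5.1. ∎

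The closed formulas in the last remark of [4, Section 6.3] have $\Delta=1-\bar\xi$. For every $\bar\xi\in(0,1)$ and every $r>0$, they therefore fail on instances of both examples. The convergence theorem of [4] concerns Algorithm 3 of that article and is not affected.

### 5.2 Short horizons

We conclude by showing that, for $\xi\in(0,1)^3$ and $\kappa_\gamma=\kappa_P$, the horizon in Theorem 5.1 has the best possible order as $\Delta\to0$.

**Proposition 5.4.** *Let $\xi\in(0,1)^3$ and $\bar\Delta=\max(|\kappa_\gamma-\xi_2|,|\kappa_P-\xi_2|)$. Consider either example in the setting of Section 3.2, with $rc_0\le1$ and $rc_1\le1$. There is $C'>0$, depending only on $\xi$, such that if $T\bar\Delta\le C'$, Algorithm 1 converges to $v^*$ from every point of a neighborhood of $v^*$.*

*Proof.* We use Euclidean norms, with $\lambda$ divided by $r$. All constants depend only on $\xi$. In both examples $A_2$ is an isometry and $\|B\|=1$. Hence the function $V$ of Proposition 2.1 is comparable to $|v-v^*|^2$, and $\sum_i|p_i|^2=|d|^2$.

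The only change in the proof of (2.2) is that now $y_1^+=y_1+\xi_1p_1+O(\bar\Delta|d|)$. Thus
$$
V^+\le V-\big(1-\max_i\xi_i\big)|d|^2+O\big(\bar\Delta\,|d|\,(|v-v^*|+|d|)\big). \tag{5.3}
$$

Let $v\in\mathcal O$. By (4.1) and (4.2), each of the following is a signed sum of a bounded number of coordinates of $d$ at neighboring times: the flows on the moving arcs, the entries of $W(0)$ and $U(T)$, and the increments of $U$ and $W$. Summation in time has operator norm $O(T)$, so $U$ and $W$ have norm $O(T|d|)$.

The other unknowns are recovered as in Step 1 of the proof of Lemma 4.1, and $|g_j|=|s_j|/\beta_j\le2|d|$. Therefore $|v-v^*|=O(T|d|)$ on $\mathcal O$.

If $T\bar\Delta$ is small enough, (5.3) gives $V^+\le(1-\eta/T^2)V$ on $\mathcal O$, for some $\eta>0$. Any sublevel set of $V$ contained in $\mathcal O$ is then invariant, and its points are attracted to $v^*$. ∎
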